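\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Ib}{\mathbf{I}}

\begin{document}

\title{Multi-User Scheduling and Control Channel Assignment in the LTE Uplink: When Few Paths and Bounded SNR Permit an Approximation Scheme}
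\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the LTE uplink, up to $T$ users can share a chunk of contiguous resource blocks, and each scheduled user also needs resources on the control channel. Maximizing the weighted sum rate is APX-hard for arbitrary scheduling metrics. We study the metrics that arise from multipath channels. We assume that the number of paths per user, the numbers of antennas, the peak SNR and the number of budget constraints (on scheduled users and on sub-band interference) are bounded by constants. Weights and buffers are arbitrary, and no statistical assumption is made. We give a randomized polynomial-time approximation scheme in three settings: (i) $T=1$ with arbitrary path delays, jointly with control channel assignment over localized search spaces such as those of Release 8; (ii) $T=2$ with arbitrary path delays, when the control channel enters only through budgets; and (iii) any fixed $T$, jointly with control channel assignment, when the product of the delay spread and the largest allowed chunk length is bounded. With Gaussian codes the scheme attains a fraction $1-\epsilon$ of the optimum on every such instance. With a finite set of modulation and coding schemes it attains that fraction of the optimum computed with all SINRs backed off by a factor $1-\epsilon$. We then show that, without the condition in (iii), the problem is APX-hard on four-path channels for every $T\geq3$, and also for $T=2$ with control channel assignment.
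\end{abstract}

\section{Introduction}
In the 3GPP Long Term Evolution (LTE) uplink (UL), the base-station (BS) divides its band into resource blocks (RBs) and gives each scheduled user one chunk of contiguous RBs. Multi-user (MU) scheduling allows up to $T$ users to share a chunk, provided that they overlap completely. Each scheduled user must also receive its grant on a physical downlink control channel (PDCCH), which is chosen from a short user-specific list. Different users need disjoint PDCCHs.

Prasad, Zhang, Zhu and Rangarajan \cite{prasad} posed the resulting weighted sum rate problem for an arbitrary table of metrics. They showed that it is APX-hard, and gave a local ratio test (LRT) algorithm that attains a fraction $1/(1+T+\Delta+3J)$ of the optimum. Here $J$ is the number of budget constraints and $\Delta$ is the column sparsity of the constraints that model the control channel. In their simulations over six-path channels, however, rounding a linear program (LP) came within $2\%$ of an upper bound. They left two questions open: how well such algorithms perform on average, and how to design a joint scheduler that also assigns the control channel resources.

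Behind both lies the question of how close to optimal an efficient scheduler can be on a physical channel. A physical channel is not an arbitrary table. Its frequency response is a sum of a few complex exponentials, one for each path. Such a response can still have a number of peaks and nulls proportional to the bandwidth, so it cannot in general be treated as flat on a few sub-bands. The goal of this work is to determine when this structure removes the APX-hardness. Throughout, the number of paths, the numbers of antennas, the peak signal-to-noise ratio (SNR) and the number of budgets are bounded by constants. Our main contributions are as follows:

\begin{enumerate}
\item We give a randomized polynomial-time approximation scheme (PTAS) for $T=2$, the typical value in LTE, with arbitrary path delays. It handles finite buffers, power pooling, antenna selection, linear and successive cancellation receivers, and budgets on the scheduled users and on sub-band interference. The guarantee holds for every channel realization. It is relative to the true optimum for Gaussian codes, and to the optimum with an arbitrarily small margin for finite modulation and coding schemes (MCS).

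\item We obtain the same guarantee for the joint assignment of RBs and PDCCHs over localized search spaces. This holds for $T=1$ with arbitrary delays. It holds for every fixed $T$ when the allowed chunks span a bounded number of coherence bandwidths, however many the whole band spans. In these settings it gives a near-optimal answer to the joint scheduling problem of \cite{prasad}.

\item We show that, for unrestricted delays and chunk lengths, the remaining combinations are APX-hard even with four paths and one antenna. These are $T\geq3$, and $T=2$ with PDCCH assignment.

\item Our main tool is a spreading lemma. In any schedule, almost all of the value lies in chunks that can be fractionally moved, all at once, over a constant fraction of the nearby positions, with each chunk keeping its path phases and no RB being overloaded.
\end{enumerate}

These are results on approximability. The degree of the polynomial running time is very large, and we do not propose the scheme for real-time use.

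\subsection{Related Work}
For single-user (SU) scheduling with arbitrary metrics, constant-factor algorithms and APX-hardness appear in \cite{andrews,yang}, and an explicit hardness factor in \cite{assaad}. The factor $1/2$ of \cite{yang} and the MU result of \cite{prasad} rest on the local ratio method of \cite{barnoy}. Stronger conclusions are known for channels that are independent and identically distributed across RBs. In particular, \cite{bodas} obtains small queues under the contiguity constraint, and \cite{bistritz} obtains asymptotically optimal rates without it. Neither work co-schedules users. We are not aware of an earlier approximation scheme for contiguous allocation over multipath channels, even for $T=1$.

SU scheduling is a weighted job interval selection problem. The unweighted problem has a $(1-1/e-\epsilon)$-approximation \cite{cor}. For unweighted jobs with time windows, this has been improved in \cite{ilm,agtw}, and most recently to $11/12-\epsilon$ \cite{cherniavskii}. These results do not cover weights or co-scheduling. We do borrow from \cite{ilm,agtw,cherniavskii} the idea of first sampling slots and then filling them by a bipartite matching.

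Our spreading lemma follows the Bohr set and regularity arguments of additive combinatorics \cite{bourgain,green}. The rounding uses dependent rounding of matchings \cite{cvz}, sampling and coloring of intervals in the manner of \cite{calinescu}, and the shifting technique of \cite{hochbaum}.

\section{MU Scheduling over Multipath Channels}\label{sec:model}
Consider a cell with $K$ users, $N$ RBs and a BS with $N_r$ antennas. Write $\ee(x)=\exp(2\pi\mathrm{i}x)$. For real $x$, let $\|x\|$ be the distance to the nearest integer. The noise-normalized channel of user $u$ on RB $j$ is
\begin{equation}\label{eq:channel}
\hb_u(j)=\sum_{l=1}^{L}\ab_{u,l}\,\ee(\theta_{u,l}\,j),
\end{equation}
with path gains $\ab_{u,l}\in\mathbb{C}^{N_r}$ and real normalized delays $\theta_{u,l}$. A scalar phase does not affect any rate, so we take $\theta_{u,1}=0$ and $|\theta_{u,l}|\leq1/2$. If a user can select one of $N_t$ transmit antennas, each antenna has a response of this form, and scheduling the user includes naming its antenna.

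A \emph{pair} $(\Uc,c)$ consists of a set $\Uc$ of at most $T$ users and a chunk $c$ of $|c|\leq\ell_{\max}$ contiguous RBs. The choice $\ell_{\max}=N$ imposes no limit. The first RB of $c$ is its \emph{head}. On a chunk of length $\ell$, user $u$ transmits with power $\sigma_u(\ell)=\min\{P_u/\ell,\bar P_u\}$ per RB, where $P_u$ is its power budget and $\bar P_u$ its spectral mask.

Put $\gb_u(j)=\sqrt{\sigma_u(|c|)}\,\hb_u(j)$. The signal-to-interference-plus-noise ratio (SINR) of $u$ on RB $j$ is
\[
\gamma_{u,j}=\gb_u(j)^\dag\big(\Ib+\Gb(j)\Gb(j)^\dag\big)^{-1}\gb_u(j).
\]
The columns of $\Gb(j)$ are the vectors $\gb_v(j)$ of the users that interfere with $u$. For the linear MMSE receiver these are all other users of $\Uc$. For successive interference cancellation (SIC) they are the users decoded after $u$, and the decoding order is part of the pair.

Let $\psi(\gamma)=\gamma/(1+\gamma)$. Under DFT spreading, the effective SINR $\gamma_u$ and the metric of the pair are given by
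\begin{equation}\label{eq:metric}
\psi(\gamma_u)=\frac1{|c|}\sum_{j\in c}\psi(\gamma_{u,j}),\qquad
p(\Uc,c)=\sum_{u\in\Uc}\alpha_u\min\{Q_u,\;|c|\,\varphi(\gamma_u)\}.
\end{equation}
Here $\alpha_u\geq0$ is a weight, $Q_u\in[0,\infty]$ is a buffer size, and $\varphi\geq0$ is any nondecreasing rate function. Gaussian codes correspond to $\varphi(\gamma)=\ln(1+\gamma)$, and a finite MCS table to a step function. As in \cite{prasad}, we take it that such expressions can be evaluated efficiently.

There are $J$ budget constraints, in which a pair has the weight
\begin{equation}\label{eq:budget}
\beta^q(\Uc,c)=\sum_{u\in\Uc}\big(b^q_u+d^q_u\,\sigma_u(|c|)\,|c\cap I_q|\big),\qquad 1\leq q\leq J,
\end{equation}
with $b^q_u,d^q_u\geq0$ and an interval $I_q$ of RBs. The first term can limit the number of scheduled users or their total signaling overhead. The second limits the interference caused on the sub-band $I_q$ through the wideband gains $d^q_u$.

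Finally, the control channel consists of cyclically ordered control channel elements (CCEs). Each user has a list of eligible PDCCHs, each of which is a nonempty set of CCEs. The absence of a PDCCH constraint is modeled by giving each user a private CCE. The scheduling problem is
\begin{equation}
\begin{aligned}
\max_{\mathcal S}\;\;&p(\mathcal S)=\sum_{(\Uc,c)\in\mathcal S}p(\Uc,c)\quad\text{s.t.}\\
&\text{the pairs in $\mathcal S$ have disjoint user sets and disjoint chunks;}\\
&\textstyle\sum_{(\Uc,c)\in\mathcal S}\beta^q(\Uc,c)\leq1,\quad 1\leq q\leq J;\\
&\text{the scheduled users are assigned disjoint eligible PDCCHs.}
\end{aligned}\tag{P1}
\end{equation}

\begin{assumption}\label{as:snr}
\emph{Bounded peak SNR:} For every user and antenna, $\sigma_u(1)\big(\sum_l\|\ab_{u,l}\|\big)^2\leq\Gamma$.
\end{assumption}

\begin{assumption}\label{as:local}
\emph{Localized search spaces:} Each user has an \emph{arc} of at most $W$ cyclically consecutive CCEs. Every PDCCH eligible for that user lies in its arc or within the first $W$ CCEs.
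\end{assumption}

Release 8 satisfies Assumption \ref{as:local} with $W=24$ once each user's aggregation level has been chosen, as it is in \cite{prasad}. Indeed, a user-specific search space consists of $6,6,2$ or $2$ consecutive candidates of $1,2,4$ or $8$ CCEs, respectively. It skips at most $7$ CCEs when it wraps around, and the common search space lies in the first $16$ CCEs \cite{3gpp}.

Let $\OPT$ be the optimal value of (P1). Let $\OPT_\epsilon$ be the optimal value when $\varphi(\gamma)$ is replaced by $\varphi((1-\epsilon)\gamma)$. We offer the following theorem.

\begin{theorem}\label{thm:main}
Fix $T,L,N_r,N_t,J,W,\Gamma,\Theta$ and $\epsilon\in(0,1)$. Suppose that Assumptions \ref{as:snr} and \ref{as:local} hold, together with one of the following:
\begin{enumerate}
\item[(i)] $T=1$;
\item[(ii)] $T=2$ and there is no PDCCH constraint;
\item[(iii)] $\ell_{\max}|\theta_{u,l}|\leq\Theta$ for all $u$ and $l$.
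\end{enumerate}
Then a randomized polynomial-time algorithm returns a feasible solution of (P1) whose expected value is at least $(1-\epsilon)\OPT_\epsilon$. For Gaussian codes, $\OPT_\epsilon$ may be replaced by $\OPT$. The expectation is only over the coins of the algorithm.
\end{theorem}

Case (iii) includes the $L$-tap model $\theta_{u,l}=(l-1)/N$ with no limit on the chunk length. It also includes arbitrary delays with chunks of bounded length.

\begin{remark}
Exact solution is strongly NP-hard even for $T=1$ and $L=2$, with Gaussian codes and no side constraints. Take a 3-Partition instance whose numbers $n_i$ must fill $m$ bins of size $b-1$. Let $N=mb$, and let all powers be $1/4$ per RB and all weights be one. Create a user with $\hb=2$ and buffer $n_i\ln2$ for each number, and $m$ users with $\hb(j)=1+\ee(j/b)$ and buffer $\ln2$. The value $N\ln2$ is attained exactly when the latter users occupy the RBs $b,2b,\dots,mb$ and the former fill the gaps.
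\end{remark}

From now on $\epsilon$ is small and $1/\epsilon$ is an integer. The constants in $O(\cdot)$ depend only on the parameters fixed in Theorem \ref{thm:main} other than $\epsilon$.

\section{The Approximation Scheme}\label{sec:scheme}
The scheme guesses the most valuable pairs and schedules the others through an LP whose solutions are forced to be spread out in frequency. It uses a constant $D$ from Proposition \ref{prop:exist} and a function $\lambda(k)\in(0,\epsilon]$ from Proposition \ref{prop:round}. Define
\begin{equation}\label{eq:k}
k_0=1,\qquad k_{i+1}=k_i+\left\lceil\frac{k_i+3J+1}{\lambda(k_i)}\right\rceil+2J+W.
\end{equation}
An iteration fixes $k=k_i$, $\lambda=\lambda(k)$ and the following objects.

\begin{itemize}
\item \textbf{Frame and windows:} The frame $\Fc$ is a feasible schedule of at most $k$ pairs, including its PDCCHs. Its users, RBs and CCEs are removed, and $\rho_q$ denotes what remains of budget $q$. The frame and the ends of the sub-bands $I_q$ split the remaining RBs into at most $k+2J+1$ intervals, called windows. We write $n$ for the length of the window under discussion.

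\item \textbf{Segments:} If there are more than $W/\epsilon$ CCEs, we choose a starting CCE and cut the cycle into segments of $W/\epsilon$ CCEs, the last possibly shorter. Otherwise there is one segment. Outside the frame, users whose arcs are cut are dropped, and the others may use only PDCCHs within their arcs.

\item \textbf{Types, slots and seats:} Let $\Lc=\{\lceil(1+\epsilon)^i\rceil:i\geq0\}$. A type $f$ specifies a window and a length $\ell\in\Lc$ with $\ell\leq\min\{\lambda n,\ell_{\max}\}$. The slot $(f,j)$ is the chunk of length $\ell$ with head $j$, which must lie in that window. In cases (i) and (ii) a slot $c$ has one seat. Any user set $\Uc$ with $|\Uc|\leq T$ may occupy it, and is \emph{guaranteed} the value $p(\Uc,c)$.
\end{itemize}

In case (iii) a slot has $T$ seats, each for one user, and a type also specifies a \emph{pattern}. On a chunk of length $\ell$, each $\gb_u$ is a sequence of the form $t\mapsto\sum_l\ab_l\ee(\theta_lt)$, $0\leq t<\ell$, with $\sum_l\|\ab_l\|\leq\sqrt\Gamma$ and $|\ell\theta_l|\leq\Theta$. Placing $\ab_l$ and $\ell\theta_l$ on grids gives an $\epsilon$-net of these sequences in the maximum norm. The net contains the zero sequence, and its size does not depend on $\ell$.

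A pattern assigns a member of the net to each seat. A user may occupy a seat if its sequence on that slot is within $\epsilon'=\epsilon(1+\sqrt\Gamma)$ of that member. For SIC, the order of the seats is the decoding order. To define the guaranteed value, note that
\begin{equation}\label{eq:perturb}
\|\Gb-\Gb'\|\leq\eta\quad\Longrightarrow\quad(\Ib+\Gb'\Gb'^\dag)^{-1}\succeq(1+\eta)^{-2}(\Ib+\Gb\Gb^\dag)^{-1}.
\end{equation}
This holds because $\|(\mathbf x,\Gb'^\dag\mathbf x)\|\leq(1+\eta)\|(\mathbf x,\Gb^\dag\mathbf x)\|$ for every vector $\mathbf x$. We compute the user's per-RB SINRs from its true channel, with the pattern in place of its interferers, and divide them by $(1+\epsilon'\sqrt T)^2$. The resulting term in (\ref{eq:metric}) is its guaranteed value. By (\ref{eq:perturb}), the user earns at least this much whoever occupies the other seats, and also if some of them are empty.

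An \emph{item} $a$ consists of an occupant, a type $f$, a seat $r$, and a value $v_a$ that the occupant is guaranteed in seat $r$ of some slot of type $f$. The item \emph{fits} at $j$ if its occupant may take seat $r$ of slot $(f,j)$ and is guaranteed at least $v_a$ there. By (\ref{eq:budget}), its budget weights $\beta^q_a$ do not depend on $j$. We keep only the items with $\beta_a^q\leq\lambda\rho_q$ for all $q$. There are polynomially many items.

A set of items is \emph{admissible} if no user occurs twice and its users can be given disjoint eligible PDCCHs. Let $\Pc$ be the convex hull of the admissible sets. We solve
\begin{equation}
\begin{aligned}
\LP=\max_{x,y,z\geq0}\;\;&\textstyle\sum_av_ay_a\quad\text{s.t.}\quad y\in\Pc,\qquad\sum_a\beta_a^qy_a\leq\rho_q\;\;\forall q;\\
&\textstyle\sum_jz_{a,j}=y_a,\quad z_{a,j}\leq\frac{2D}{n}y_a,\quad z_{a,j}=0\text{ unless $a$ fits at $j$};\\
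&\textstyle\sum_{a\text{ with type $f$ and seat }r}z_{a,j}\leq x_{f,j}\quad\forall f,r,j;\\
&\textstyle\sum_{(f,j)\text{ containing }j'}x_{f,j}\leq1\quad\text{for each RB }j'.
\end{aligned}\tag{P2}
\end{equation}

In cases (i) and (iii), $\Pc$ is a product over the segments. Each segment supports at most $W/\epsilon$ items, so its admissible sets can be listed. In case (ii), view each user set as an edge, joining a lone user to a private dummy vertex. Then $y\in\Pc$ says that the sums of $y$ over the items of each edge lie in the matching polytope. In every case (P2) is solvable in polynomial time \cite{gls}. Algorithm I lists the whole scheme. Its two random draws are specified in Section \ref{sec:round}.

\begin{table}[t]
\caption{\textbf{Algorithm I: Approximation scheme for (P1)}}
\begin{algorithmic}[1]
\FOR{each $0\leq i<1/\epsilon$, each frame $\Fc$ of at most $k_i$ pairs, and each starting CCE}
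\STATE Solve (P2).
\STATE Draw an admissible set $\Xc$ of items from $y$. If it exceeds some $\rho_q$, replace it by the empty set.
\STATE Independently draw a set of disjoint slots from a slightly enlarged $x$.
\STATE Find a maximum-value matching of the items in $\Xc$ to the seats of drawn slots at which they fit.
\STATE Record $\Fc$ extended by this matching. Also record $\Fc$ extended by the single most valuable item with $y_a>0$, if there is one.
\ENDFOR
\STATE Output the best recorded schedule.
\end{algorithmic}
\end{table}

\begin{proposition}\label{prop:exist}
There are constants $C_1=O(1)$ and $D=D(\epsilon)$ such that, for any choice of the function $\lambda(\cdot)$, some iteration of Algorithm I has
\[
p(\Fc)+\LP\geq(1-O(\epsilon))\OPT_{C_1\epsilon}.
\]
\end{proposition}

\begin{proposition}\label{prop:round}
Given $\epsilon$, $D$ and $k$, there is $\lambda(k)\in(0,\epsilon]$ such that, in every iteration that uses $k$, the recorded schedules are feasible and the better one has expected value at least $p(\Fc)+(1-O(\epsilon))\LP$.
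\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The numbers $k_i$ are constants, so there are polynomially many iterations. The two propositions give expected value at least $(1-O(\epsilon))\OPT_{C_1\epsilon}$. For Gaussian codes, concavity gives $\OPT_\eta\geq(1-\eta)\OPT$. Rescaling $\epsilon$ proves both claims.
\end{proof}

\begin{remark}
The essential constraint in (P2) is $z_{a,j}\leq2Dy_a/n$. It makes each item spread itself over a constant fraction of its window. The items and the slots can then be drawn independently and still match almost perfectly. For an arbitrary table of metrics this constraint could destroy all of the value. Proposition \ref{prop:exist} says that it costs almost nothing on a channel with few paths.
\end{remark}

\section{Spreading an Optimal Schedule}\label{sec:spread}
We need three lemmas, which are proved in the appendices. The first lets us round the chunk lengths.

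\begin{lemma}\label{lem:trim}
If the chunk of a pair is shortened from length $\ell$ to a length of at least $\ell/(1+\epsilon)$, each effective SINR retains a fraction $1-O(\epsilon)$ of its value.
\end{lemma}

A shift that nearly restores all path phases changes a channel only slightly. This alone does not protect a user that is scheduled near a null of its own channel. The second lemma shows that most dyadic multiples of such a shift do protect it.

\begin{lemma}\label{lem:shift}
There are $M=M(\epsilon)$ and $\zeta=\zeta(\epsilon)>0$ with the following property. Let $(\Uc,c)$ be a pair, and let $s$ be an integer with $\|s\theta_{v,l}\|\leq\zeta$ for all $v\in\Uc$ and all $l$. Then
\[
\|\gb_v(j+2^is)-\gb_v(j)\|\leq\epsilon\sqrt\Gamma\qquad\text{for all $v\in\Uc$, all $j$ and }1\leq i\leq M.
\]
Moreover, for each $u\in\Uc$ and all but $\epsilon M$ of these $i$, the effective SINR of $u$ on $c+2^is$ is at least $1-O(\epsilon)$ times its value on $c$.
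\end{lemma}

Each pair has many such shifts, but different pairs have different ones. If some chunks move by multiples of two and others by multiples of three, for instance, they can pile up on one residue class modulo six. The third lemma shows that the shifts can always be weighted so that this does not happen. For weighted chunks, the \emph{load} of an RB is the total weight of the chunks that contain it.

\begin{lemma}[Spreading]\label{lem:spread}
For all $d,m_0,\epsilon,\zeta$ there is a $D$ with the following property. Consider disjoint chunks in an interval of $n$ RBs, each chunk $c$ having a value $p_c\geq0$ and a vector $\theta_c\in\mathbb R^d$. Then there are weights $\mu_c(s)\geq0$ on the integers $0\leq s\leq\epsilon n/m_0$, with totals $|\mu_c|\leq1$, such that:
\begin{enumerate}
\item[(a)] $\mu_c(s)\leq D/n$, and $\mu_c(s)=0$ unless $\|s\theta_{c,l}\|\leq\zeta$ for all $l$.
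\item[(b)] $\sum_cp_c|\mu_c|\geq(1-5\epsilon)\sum_cp_c$.
\item[(c)] For any integer $1\leq m\leq m_0$, give each chunk $c+ms$ the weight $\mu_c(s)$. Then, for every $c$, the copies of $c$ whose head has load above one have total weight at most $\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:exist}]
Take $M$ and $\zeta$ from Lemma \ref{lem:shift}. Take $D$ from Lemma \ref{lem:spread} with $d=TL$ and $m_0=2^M$. Start from a schedule that attains $V=\OPT_{C_1\epsilon}$, where $C_1$ is fixed below. The value of a pair will mean its contribution to $V$.

\emph{Choosing the frame.} Rank the pairs by decreasing value. For some $i<1/\epsilon$, the ranks $k_i+1,\dots,k_{i+1}$ carry at most $\epsilon V$. Let $\Fc$ consist of the first $k=k_i$ pairs, or of all pairs if there are fewer. Among the other pairs, discard
\begin{itemize}
\item those that cross an end of a sub-band (at most $2J$);
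\item those longer than a fraction $\lambda$ of their window (at most $(k+2J+1)/\lambda$);
\item those with $\beta^q>\lambda\rho_q$ for some $q$ (at most $J/\lambda$);
\item those that use one of the first $W$ CCEs (at most $W$).
\end{itemize}
By (\ref{eq:k}) at most $k_{i+1}-k_i$ pairs are discarded, so the loss is at most $\epsilon V$. A uniformly random starting CCE cuts a given arc with probability at most $2\epsilon$. Hence, for some starting CCE, discarding the non-frame pairs that contain a dropped user loses $O(\epsilon)V$. Shorten each remaining non-frame chunk to the largest possible length in $\Lc$. This does not increase any budget weight, and Lemma \ref{lem:trim} applies.

\emph{Making room.} A window that still contains a pair has $n\geq1/\lambda\geq1/\epsilon$. Divide it into $\Omega(1/\epsilon)$ strips of at least $2\epsilon n$ RBs. Each chunk meets at most two strips. So the pairs that meet some one strip carry a fraction $O(\epsilon)$ of the value in the window, and we discard them. Pairs to the left of this strip will move right, and pairs to its right will move left, by at most $\epsilon n$. They stay in the window, and the two sides never meet.

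\emph{Spreading.} Apply Lemma \ref{lem:spread} to each side of each window, in mirror image on the right. The vector $\theta_c$ lists the delays of all users on $c$, padded with zeros. The weights $\mu_c$ do not depend on $m$. By Lemma \ref{lem:shift} and averaging, there is thus one $m\in\{2,4,\dots,2^M\}$ for which the copies that violate the SINR conclusion of that lemma have weighted value at most $T\epsilon V$. Remove these copies.

Remove also the copies whose head had load above one, which costs at most $\epsilon V$ by (c). Now every RB has load at most one. Indeed, the surviving copies that contain a given RB all contain the rightmost of their heads, whose load is at most one. The remaining weights satisfy $\sum_cp_c(1-|\mu_c|)=O(\epsilon)V$. Discarding the pairs with $|\mu_c|<1/2$ therefore loses another $O(\epsilon)V$.

\emph{A solution of (P2).} Give each remaining pair the type formed by its window and its length. In case (iii), add the pattern of net members nearest to its users' sequences before shifting, with zero for unused seats. By Lemma \ref{lem:shift}, its users may occupy their seats in every surviving copy.

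For each occupied seat of the pair, take the item $a$ whose value is the least value guaranteed over the surviving copies. Set $y_a=|\mu_c|$, and let $z_{a,j}$ be the weight of the copy with head $j$. Let $x_{f,j}$ be the total weight of the copies with type $f$ and head $j$. The chosen items form an admissible set that respects the residual budgets, and $z_{a,j}\leq D/n\leq2Dy_a/n$. All constraints of (P2) thus hold.

Shortening and shifting each retain a fraction $1-O(\epsilon)$ of every effective SINR. So does passing to the guaranteed value in case (iii), by (\ref{eq:perturb}) and by (\ref{eq:conv}) in Appendix \ref{app:stable}. Choose $C_1$ so that the product of these three fractions is at least $1-C_1\epsilon$. The items of a pair then have total value at least $p_c/(1+\epsilon)$. Since $p(\Fc)$ is at least the frame's contribution to $V$, the proposition follows.
\end{proof}

\section{Rounding the Linear Program}\label{sec:round}
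In this section the constants in $O_*(\cdot)$ may also depend on $\epsilon$, $D$ and $k$, but not on $\lambda$. We first describe the two random draws. For a vector $w$ indexed by the items, write $w(\Xc)=\sum_{a\in\Xc}w_a$.

\begin{lemma}\label{lem:items}
Given $y\in\Pc$, one can draw in polynomial time an admissible set $\Xc$ with $\Pr(a\in\Xc)=(1-\epsilon)y_a$, such that for every $w\geq0$,
\begin{equation}\label{eq:var}
\Var\,w(\Xc)=O_*\big(\|w\|_\infty(w\cdot y+\|w\|_\infty)\big).
\end{equation}
\end{lemma}
\begin{proof}
In cases (i) and (iii), treat the segments independently. With probability $1-\epsilon$, draw an admissible set of the segment from the convex combination that represents $y$, and otherwise take nothing. Each set has at most $W/\epsilon$ items, so the variance is at most $(W/\epsilon)\|w\|_\infty\,w\cdot y$.

In case (ii) we use the following theorem of \cite{cvz}. Any point of the matching polytope can be rounded in polynomial time to a random matching whose marginals are $1-\epsilon$ times that point, with these tail bounds for linear functions with coefficients in $[0,1]$. If the mean is at most $\mu$, the function exceeds $(1+t)\mu$ with probability at most $\exp(-\epsilon\mu\min\{t,t^2\}/20)$. If the mean is $\mu$, the function is below $(1-t)\mu$ with probability at most $\exp(-\epsilon\mu t^2/20)$.

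Integrating these bounds shows that a function with mean $\mu$ has variance $O_*(\mu+1)$. For each edge of the matching, independently pick one of its items with probability proportional to $y_a$. This adds at most $\|w\|_\infty\,w\cdot y$ to the variance, and (\ref{eq:var}) follows.
\end{proof}

\begin{lemma}\label{lem:slots}
Let slots $o$ have weights $x_o$, with all loads at most one, and put $C=\epsilon^{-3}$. One can draw a set of disjoint slots that contains $o$ with probability between $(1-2\epsilon)x_o$ and $x_o$, and contains two distinct slots $o,o'$ with probability at most $Cx_ox_{o'}$.
\end{lemma}
\begin{proof}
Independently create a Poisson number of copies of each slot, with mean $(1-\epsilon)Cx_o$. Scan the copies by increasing head. Give each, if possible, one of $C$ colors that no earlier overlapping copy has received. Output a uniformly random color class.

A copy stays uncolored only if at least $C$ other copies contain its head. Seen from a given copy, their number is Poisson with mean at most $(1-\epsilon)C$. By Chebyshev's inequality it reaches $C$ with probability at most $1/(\epsilon^2C)=\epsilon$. A slot is output with probability $1/C$ times its expected number of colored copies, which gives the first claim. Two slots are both output with probability at most $1/C$ times the product of their expected numbers of copies, which gives the second.
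\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:round}]
The matched items are admissible, respect the residual budgets and sit in disjoint slots inside the windows. The same is true of a single item with $y_a>0$. The recorded schedules are therefore feasible, and each placed item earns at least $v_a$. If an item with $y_a>0$ has $v_a\geq\LP$, we are done. So assume that there is none, and ignore the items with $y_a=0$.

\emph{Enlarging the supply.} For a type $f$ of length $\ell$ in a window of length $n$, put
\[
\tau_f=\sqrt{\ell/n},\qquad x'_{f,j}=x_{f,j}+\frac1{n\tau_f}.
\]
The lengths in $\Lc$ grow geometrically, and the numbers of windows and patterns are bounded. Hence $\tau=\sum_f\tau_f=O_*(\sqrt\lambda)$. An RB lies in at most $\ell$ slots of type $f$, so all loads under $x'$ are at most $1+\tau$. For an item $a$ of type $f$, the numbers $\hat z_{a,j}=z_{a,j}/y_a$ sum to one over $j$ and satisfy
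\begin{equation}\label{eq:small}
\hat z_{a,j}\leq2D/n\leq2D\tau_f\,x'_{f,j}.
\end{equation}

\emph{Drawing the items.} Draw $\Xc$ by Lemma \ref{lem:items}. The demand for seat $r$ of slot $(f,j)$ is the sum of $\hat z_{a,j}$ over the items of $\Xc$ with that type and seat. Its mean is at most $(1-\epsilon)x'_{f,j}$. Call the seat \emph{overbooked} if its demand exceeds $x'_{f,j}$. By (\ref{eq:var}), (\ref{eq:small}) and Chebyshev's inequality, this has probability $O_*(\tau_f)$.

Call $\Xc$ \emph{good} if it respects the residual budgets and, for every $f$ and $r$, at most $\epsilon n/D$ heads $j$ give an overbooked seat. The first condition fails with probability $O_*(\lambda)$, by (\ref{eq:var}) and $\beta^q_a\leq\lambda\rho_q$. The second fails with probability $O_*(\tau)$, by Markov's inequality and a union bound over $f$ and $r$. Moreover, (\ref{eq:var}) gives $\E\,v(\Xc)^2=O_*(\LP^2)$. By the Cauchy--Schwarz inequality,
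\begin{equation}\label{eq:good}
\E\big[v(\Xc)\mathbf 1\{\Xc\text{ is good}\}\big]\geq\big(1-\epsilon-O_*(\lambda^{1/4})\big)\LP.
\end{equation}

\emph{Drawing the slots.} Cut each window into blocks of $\lceil\sqrt\lambda\,n\rceil$ RBs, the last possibly shorter. Independently in each block, apply Lemma \ref{lem:slots} to the slots contained in it, with weights $x'/(1+\tau)$. By (\ref{eq:small}), any $\hat z_a$ puts mass $O_*(\sqrt\lambda)$ on each block, and total mass $O_*(\sqrt\lambda)$ on slots that cross a block boundary.

\emph{Matching.} Fix a good $\Xc$. Whenever a slot $(f,j)$ is drawn and its seat $r$ is not overbooked, assign to that seat the amount $\hat z_{a,j}/x'_{f,j}$ of each item $a\in\Xc$ with type $f$ and seat $r$. Every seat receives a total of at most one.

Let $Y_a$ be the total amount of $a$ that is assigned. Overbooked seats carry at most $2\epsilon$ of $\hat z_a$, so
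\[
1-4\epsilon-O_*(\sqrt\lambda)\leq\E Y_a\leq1.
\]
By the independence of the blocks, Lemma \ref{lem:slots} and (\ref{eq:small}),
\[
\Var\,Y_a\leq\sum_j\frac{\hat z_{a,j}^2}{x'_{f,j}}+C\sum_{\text{blocks}}\Big(\sum_{j\in\text{block}}\hat z_{a,j}\Big)^2=O_*(\sqrt\lambda).
\]
For small enough $\lambda$ we get $\E\min\{1,Y_a\}\geq1-5\epsilon$. Scaling down the items with $Y_a>1$ leaves a fractional bipartite matching of value $\sum_{a\in\Xc}v_a\min\{1,Y_a\}$. The maximum integral matching is at least as valuable. Together with (\ref{eq:good}), this proves the proposition.
\end{proof}

\section{Hardness of the Remaining Cases}\label{sec:hard}
On a long chunk, users whose delays satisfy an integer relation interfere differently from users whose delays do not. This effect can encode a hypergraph, and it shows that cases (i) and (ii) of Theorem \ref{thm:main} cannot be extended to larger $T$.

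\begin{theorem}\label{thm:hard}
Let $L=4$, $N_r=N_t=1$, $\Gamma=1$, $J=0$ and $\ell_{\max}=N$, with Gaussian codes and the MMSE receiver. In each of the following cases there is an $\epsilon>0$ for which a $(1-\epsilon)$-approximation of (P1) is NP-hard:
\begin{enumerate}
\item[(a)] $T\geq3$ is fixed and there is no PDCCH constraint;
\item[(b)] $T=2$, and each user has one eligible PDCCH, consisting of one CCE or two adjacent CCEs.
\end{enumerate}
In particular, neither case has a randomized PTAS unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{theorem}

\begin{proof}
Consider a simple $T$-uniform hypergraph on the users, with degrees at most three. Call a set of hyperedges \emph{compatible} if they are disjoint and their users can be given disjoint PDCCHs. We first note that finding a largest compatible set is APX-hard in both cases. In case (a) this is bounded three-dimensional matching \cite{kann}, with $T-3$ private users added to each triple.

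In case (b), start from Max-2SAT with at most three occurrences per variable, which is APX-hard \cite{berman}. After pure literals are eliminated, each literal occurs at most twice. Give each variable and each clause a private CCE. Give each literal two adjacent CCEs, and associate a different one with each of its occurrences. A hyperedge consists of two new users and is described by their two PDCCHs:
\begin{itemize}
\item for each literal, the private CCE of its variable and both CCEs of the literal (the literal is false);
\item for each occurrence, the private CCE of the clause and the CCE of the occurrence.
\end{itemize}
If a compatible set has no hyperedge of the first kind for some variable, we can add the one for its rarer literal and remove at most one other. So the largest size is the number of variables plus the largest number of satisfiable clauses, and any compatible set yields a corresponding assignment. The number of variables is at most a constant times the latter number, so APX-hardness carries over.

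\emph{The channels.} All weights are one, and all users have the same small constant power $\sigma\leq1/16$ per RB. Choose $\omega$ with $\omega^T=(-1)^{T-1}$ and set
\[
h_u(j)=1+\omega\sum_{l=2}^4\ee(\theta_{u,l}\,j).
\]
Each hyperedge is allotted one delay from each of its users, with no delay allotted twice. We require the delays of a hyperedge to sum to zero modulo one.

For a scheduled set $\Uc$, put $X_u=\sigma|h_u|^2$. Then
\[
\psi(\gamma_{u,j})=\Psi_u:=\frac{X_u}{1+\sum_{v\in\Uc}X_v}.
\]
Consider first an idealized model in which the path phases are independent and uniform, except that the phases allotted to $\Uc$ sum to zero when $\Uc$ is a hyperedge. In either case any $T-1$ of the $X_v$ are independent, with the same marginals and with mean $4\sigma$. For a hyperedge, averaging first over the other phases gives
\[
\E\prod_{v\in\Uc}X_v=\sigma^T\big(4^T+2\,\mathrm{Re}\,\omega^T\big).
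\]
In the power series of $\Psi_u$, the lowest monomial that involves all $T$ variables is $(-1)^{T-1}(T-1)!\prod_vX_v$. Hence $\E\Psi_u$ is larger for a hyperedge than for any other $T$-set, by $2(T-1)!\,\sigma^T+O(\sigma^{T+1})$.

The sum rate per RB is $-\sum_u\ln(1-\E\Psi_u)=4|\Uc|\sigma+O(\sigma^2)$. We can therefore fix $\sigma$ so that every hyperedge has the same sum rate $r^*$, shared equally by its users, while every other set has sum rate at most $(1-c_0)r^*$ for a constant $c_0>0$.

\emph{Realizing the model.} Fix a small $\eta>0$. The function $\Psi_u$ is smooth in the phases. So for some constant $B$, its Fourier coefficients outside $[-B,B]^{3|\Uc|}$ have absolute sum at most $\eta$. We choose the delays as multiples of $1/q$ for a prime $q$. We require that every integer relation with coefficients in $[-B,B]$ among the delays of at most $T$ users be a multiple of a hyperedge relation.

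To achieve this, eliminate one delay per hyperedge. The requirement then says that polynomially many nonzero linear forms, with bounded coefficients, do not vanish modulo $q$. For a polynomially large $q$ it can be met by fixing the free delays one at a time.

The average of $\Psi_u$ over $q$ consecutive RBs is the sum of its Fourier coefficients over the relations that hold. It is thus within $\eta$ of the idealized mean. Consequently, on any chunk of length $\ell$, each rate is within $O(\eta\ell+q)$ of $\ell$ times its idealized value per RB.

\emph{The reduction.} Let $n=\lceil Kq/\eta\rceil$, $Q_u=nr^*/T$ and $N=tn$, and try every $t\leq K$. Suppose that $t$ is the largest size of a compatible set. Giving $n$ RBs to each of its hyperedges shows that $\OPT\geq r^*N-O(\eta N)$.

Up to the error above, a hyperedge on $\ell$ RBs earns at most
\[
r^*\min\{\ell,n\}\leq(1-c_0)r^*\ell+c_0r^*n.
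\]
So a schedule that uses $t'$ hyperedges has value at most $(1-c_0)r^*N+c_0r^*nt'+O(\eta N)$. A $(1-\epsilon)$-approximate schedule therefore contains a compatible set of size $t'\geq(1-\epsilon/c_0-O(\eta))t$. For small $\epsilon$ and $\eta$, finding such a set is NP-hard.
\end{proof}

\section{Conclusions and Future Research}
We considered LTE UL scheduling over channels with a bounded number of paths and bounded peak SNR. For unrestricted delays and chunk lengths, and with Gaussian codes, the picture is complete unless $\mathrm{NP}\subseteq\mathrm{BPP}$. A randomized PTAS exists exactly when $T\leq2$ without PDCCH assignment, and exactly when $T=1$ with PDCCH assignment over localized search spaces. When chunks span boundedly many coherence bandwidths, the joint problem has a randomized PTAS for every fixed $T$.

It remains open whether the SNR bound, or the margin needed for finite MCS, can be removed. We have not analyzed the average performance of the LRT algorithm itself. Finding a fast scheduler that exploits the spreading lemma is another natural problem.

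\appendices
\section{Proofs of Lemmas \ref{lem:trim} and \ref{lem:shift}}\label{app:stable}
All SINRs are at most $\Gamma$. For $0\leq\gamma\leq\Gamma$ and $0\leq\eta\leq1$, direct calculation gives
\begin{equation}\label{eq:conv}
\psi((1-\eta)\gamma)\geq(1-\eta)\psi(\gamma),\qquad
\psi(\gamma')\geq(1-\eta)\psi(\gamma)\;\Longrightarrow\;\gamma'\geq\big(1-(1+\Gamma)\eta\big)\gamma.
\end{equation}
It therefore suffices to show that the average of $\psi(\gamma_{u,j})$ retains a fraction $1-O(\epsilon)$ of its value.

\begin{proof}[Proof of Lemma \ref{lem:trim}]
We first show that
\begin{equation}\label{eq:nik}
\max_{j\in c}\|\gb_u(j)\|^2=O\Big(\frac1\ell\sum_{j\in c}\|\gb_u(j)\|^2\Big).
\end{equation}
Sharper inequalities of this kind appear in \cite{ckps}. The bound is trivial for $\ell<4L$. Otherwise, each $j\in c$ has at least $(\ell-1)/2$ RBs of $c$ on one side, say the right. For $1\leq s\leq(\ell-1)/(2L)$, the sequence $t\mapsto\gb_u(j+ts)$ obeys a linear recurrence of order $L$ whose characteristic roots have modulus one. Hence
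\[
\|\gb_u(j)\|^2\leq4^L\sum_{t=1}^L\|\gb_u(j+ts)\|^2,
\]
and averaging over $s$ gives (\ref{eq:nik}).

Next, $\psi(\gamma_{u,j})$ lies between $\|\gb_u(j)\|^2/((1+\Gamma)(1+T\Gamma))$ and $\|\gb_u(j)\|^2$. At most $\epsilon\ell$ RBs are removed, so by (\ref{eq:nik}) they carry a fraction $O(\epsilon)$ of $\sum_j\psi(\gamma_{u,j})$. On the other RBs, every power is multiplied by a factor in $[1,1+\epsilon]$. Each per-RB SINR thus falls by a factor of at most $1+\epsilon$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:shift}]
We begin with a scalar claim. Let $q(t)=\sum_{l=1}^Lb_l\exp(\mathrm i\omega_lt)$, with real $|\omega_l|\leq1$ and $q(0)=1$. Then $|q(t)|\geq1-\epsilon$ at all but $C_0=C_0(L,\epsilon)$ of the points $t=1,1/2,1/4,\dots$.

To prove it, let $A=\max_{r<L}|q^{(r)}(0)|$, and put $q_r(t)=|q^{(r)}(0)|t^r/r!$ for $0\leq r<L$. The function $q$ solves a monic linear differential equation of order $L$ whose coefficients have absolute sum at most $2^L$. So $|q^{(r)}(0)|\leq2^{Lr}A$ for all $r$. For $0<t\leq1$, the Taylor terms of order at least $L$ thus sum to
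\[
O(At^L)=O(t)\max_{r<L}q_r(t).
\]
This is at most $\frac\epsilon2\max_rq_r(t)$ except at boundedly many dyadic $t$. Also, two nonzero monomials of different degrees are within a factor $2L/\epsilon$ of each other at only boundedly many dyadic $t$. At every other dyadic $t$, one Taylor term dominates, and
\[
|q(t)|\geq(1-\epsilon)\max_rq_r(t)\geq(1-\epsilon)q_0(t)=1-\epsilon.
\]
This proves the claim.

Now take $M=\lceil C_0/\epsilon^2\rceil$ and $\zeta=\epsilon2^{-M}/(2\pi)$. For $i\leq M$, the shift $2^is$ changes each path phase by at most $\epsilon$ radians. With Assumption \ref{as:snr}, this gives the first assertion.

Fix $u$, and fix $j\in c$ with $\gamma_{u,j}>0$. Let $\Ab=(\Ib+\Gb(j)\Gb(j)^\dag)^{-1}$. After reducing each $s\theta_{u,l}$ modulo one, we can write
\[
\gb_u(j)^\dag\Ab\,\gb_u(j+2^is)=\gamma_{u,j}\;q(2^{i-M}),
\]
with $q$ as in the claim. The Cauchy--Schwarz inequality gives
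\[
\gb_u(j+2^is)^\dag\Ab\,\gb_u(j+2^is)\geq|q(2^{i-M})|^2\,\gamma_{u,j}.
\]
By the first assertion and (\ref{eq:perturb}), shifting the interferers as well costs a factor $1-O(\epsilon)$. So the SINR on RB $j+2^is$ is at least $(1-O(\epsilon))\gamma_{u,j}$ for all but $C_0\leq\epsilon^2M$ values of $i$.

Weight the RBs of $c$ by $\psi(\gamma_{u,j})$. By Markov's inequality, the exceptional RBs carry more than a fraction $\epsilon$ of this weight for at most $\epsilon M$ values of $i$. For all other $i$, the second assertion follows from (\ref{eq:conv}).
\end{proof}

\section{Proof of the Spreading Lemma}\label{app:spread}
All chunks will share a base distribution of shifts that preserves the frequencies common to many RBs. Each chunk then reweights it to preserve its own frequencies. The oscillations that this introduces cancel between chunks.

We use the Fej\'er kernel
\[
\Phi_B(x)=\frac{\sin^2(\pi Bx)}{B\sin^2(\pi x)}=\sum_{|r|<B}\Big(1-\frac{|r|}B\Big)\ee(rx),
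\]
which satisfies
\begin{equation}\label{eq:fejer}
0\leq\Phi_B\leq B,\qquad\Phi_B(x)\sin^2(\pi x)\leq1/B.
\end{equation}
Let $B=\lceil d/(\epsilon\zeta^2)\rceil$, and write
\[
F(x)=\prod_{l=1}^d\Phi_B(x_l)=\sum_{\kappa\in\Kc}\hat F(\kappa)\,\ee(\kappa\cdot x),
\]
where $\Kc$ is the set of integer points in $(-B,B)^d$. We have $0\leq\hat F\leq1$ and $\hat F(0)=1$. The \emph{harmonics} of a chunk $c$ are the numbers $\kappa\cdot\theta_c\in\mathbb R/\mathbb Z$ with $\kappa\in\Kc$.

\emph{Step 1: the base distributions.} We build sets $\{0\}=\Omega_0\subseteq\Omega_1\subseteq\cdots$ in $\mathbb R/\mathbb Z$. Each $\Omega_t$ will be covered by $A_t$ arcs of radius $A_t/n$, where $A_t$ depends only on $t,d,m_0,\epsilon,\zeta$.

Given $\Omega_t$, let $\xi_1,\dots,\xi_{A_t}$ be the centers of these arcs. Let $n'=\lceil\delta n\rceil$ and $\Lambda(s)=\max\{0,1-|s|/n'\}/n'$. Define a probability distribution on the integers by
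\[
\nu_t(s)\;\propto\;\Lambda(s)\prod_{a=1}^{A_t}\Phi_{B'}(\xi_as),
\]
where $\delta$ and $B'$ are chosen below. The function $\Lambda$ sums to one and has a nonnegative Fourier transform. So the normalizing sum expands into nonnegative terms. It is therefore at least one, and it does not increase when one factor $\Phi_{B'}$ is omitted. By (\ref{eq:fejer}),
\[
\sum_s\nu_t(s)\sin^2(\pi\xi_as)\leq1/B'\qquad\text{for each }a.
\]
On the support we have $|s|\leq\delta n$. If $\xi$ lies in the arc around $\xi_a$, then $|\sin(\pi\xi s)|\leq|\sin(\pi\xi_as)|+\pi A_t\delta$. We can thus choose $B'$ large and $\delta\leq\epsilon/m_0$ small, depending only on $A_t,\epsilon,m_0$, so that
\begin{equation}\label{eq:trivial}
\sum_s\nu_t(s)\cos(2\pi\xi s)\geq1-\epsilon\qquad\text{for all }\xi\in\Omega_t.
\end{equation}

Replace $\nu_t$ by the distribution of $|s|$, which preserves (\ref{eq:trivial}). It now has the form
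\begin{equation}\label{eq:form}
\nu_t(s)=\Lambda^+(s)\sum_{\chi\in S_t}\hat\nu_\chi\,\ee(\chi s).
\end{equation}
Here $\Lambda^+$ is supported on $[0,\delta n]$ and has total variation at most $4/(\delta n)$. The set $S_t$ is symmetric, and both $|S_t|$ and $\sum_\chi|\hat\nu_\chi|$ are at most $(2B')^{A_t}$.

Next choose a constant $w$ that is large in terms of all constants chosen so far. In this appendix, $O_*(\cdot)$ may depend on those constants but not on $w$. Call $\xi$ \emph{popular} if at least $n/w$ RBs lie in chunks that have a harmonic within $w/n$ of $\xi$. Let $\Omega_{t+1}$ consist of $\Omega_t$, the popular points, and the points within $w/n$ of $S_t$.

Popular points that are pairwise more than $2w/n$ apart number at most $|\Kc|w$, since each RB contributes at most $|\Kc|$ harmonics. So the popular points are covered by $|\Kc|w$ arcs of radius $2w/n$. This gives a suitable $A_{t+1}$.

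\emph{Step 2: the weights.} A chunk has a harmonic in $\Omega_{t+1}\setminus\Omega_t$ for at most $|\Kc|$ values of $t$. Hence, for some $t<|\Kc|/\epsilon$, such chunks carry at most a fraction $\epsilon$ of the value. Fix this $t$ and its $w$, and put $\mu_c=0$ for these chunks.

Every harmonic of a remaining chunk either lies in $\Omega_t$ or lies outside $\Omega_{t+1}$. Call it \emph{generic} in the latter case. Define
\[
Z_c=\sum_{\kappa:\;\kappa\cdot\theta_c\in\Omega_t}\hat F(\kappa)\geq1,\qquad
\mu_c(s)=\nu_t(s)\frac{F(s\theta_c)}{Z_c}.
\]
Then $\mu_c(s)\leq D_t/n$, where $D_t$ does not depend on $w$. Let $D$ be the largest $D_t$ over $t<|\Kc|/\epsilon$.

A generic harmonic $\xi$ is more than $w/n$ away from $S_t$. Summation by parts in (\ref{eq:form}) gives
\[
\sum_s\nu_t(s)\ee(\xi s)=O_*(1/w).
\]
Expanding $F$ and using (\ref{eq:trivial}), we obtain $1-2\epsilon\leq|\mu_c|\leq1+\epsilon$ for large $w$.

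Omitting the $l$th factor of $F$ keeps exactly the Fourier coefficients with $\kappa_l=0$. So (\ref{eq:fejer}) and the same expansion give
\[
\sum_s\mu_c(s)\sin^2(\pi s\theta_{c,l})\leq(1+\epsilon)/B.
\]
Since $|\sin\pi x|\geq2\|x\|$, the shifts with $\|s\theta_{c,l}\|>\zeta$ for some $l$ have total weight at most $d(1+\epsilon)/(4B\zeta^2)\leq\epsilon$.

\emph{Step 3: the loads.} Fix $1\leq m\leq m_0$, and consider one $\kappa\in\Kc$. For an RB $i$ in a remaining chunk $c$, put $\xi(i)=\kappa\cdot\theta_c$. Put $b(i)=\hat F(\kappa)/Z_c\leq1$ if $\xi(i)$ is generic, and $b(i)=0$ for all other integers $i$. Define
\[
E_{\kappa,\chi}(j)=\sum_s\Lambda^+(s)\,b(j-ms)\,\ee\big((\xi(j-ms)+\chi)s\big).
\]
The non-generic terms of $F(s\theta_c)/Z_c$ have absolute sum one. For each $s$, at most one chunk contains $j-ms$. Hence the load of RB $j$ is at most
\begin{equation}\label{eq:load}
1+\sum_{\kappa\in\Kc}\sum_{\chi\in S_t}|\hat\nu_\chi|\,|E_{\kappa,\chi}(j)|.
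\end{equation}
Expanding the square, with $j=i+ms=i'+ms'$, gives
\[
\sum_j|E_{\kappa,\chi}(j)|^2\leq\sum_{i\equiv i'\;(\mathrm{mod}\;m)}b(i)b(i')\,
\Big|\sum_s\Lambda^+(s)\,\Lambda^+\Big(s+\frac{i-i'}m\Big)\,\ee\big((\xi(i)-\xi(i'))s\big)\Big|.
\]
The inner sum is always $O_*(1/n)$. Its weights have total variation $O_*(1/n^2)$. By summation by parts, it is therefore $O_*(1/(nw))$ whenever $\|\xi(i)-\xi(i')\|>w/n$.

If $b(i)>0$, then $\xi(i)$ is not popular. So fewer than $n/w$ indices $i'$ have $b(i')>0$ and $\|\xi(i)-\xi(i')\|\leq w/n$. Altogether,
\[
\sum_j|E_{\kappa,\chi}(j)|^2=n\cdot\frac nw\cdot O_*\Big(\frac1n\Big)+n^2\cdot O_*\Big(\frac1{nw}\Big)=O_*\Big(\frac nw\Big).
\]
By (\ref{eq:load}), the load exceeds $1+\epsilon$ on only $O_*(n/w)$ RBs. For large $w$ this is at most $\epsilon n/D_t$. Distinct copies of a chunk have distinct heads, and each has weight at most $D_t/n$. Hence the copies of any one chunk with their heads on these RBs have total weight at most $\epsilon$.

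Finally, set $\mu_c(s)=0$ whenever $\|s\theta_{c,l}\|>\zeta$ for some $l$, and divide all weights by $1+\epsilon$. Then $|\mu_c|\leq1$, and (a) and (c) hold. The retained fraction of the value is at least $(1-\epsilon)(1-3\epsilon)/(1+\epsilon)\geq1-5\epsilon$, which is (b). \hfill$\square$

\end{document}
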